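# Tracking Adaptive IPtrees in Bounded Space: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the mistake bound that Venkataraman, Blum, Song, Sen and Spatscheck state for TrackIPTree, a space-bounded algorithm for learning a changing pruning of the IP address tree. We show that the bound is false for their printed pseudocode with flush-when-full paging. We amend one step of the update rule and give a short proof for the amended algorithm, with the original tree size, constants and failure probability. The proof covers learning rates $\epsilon\le 1/4$, with penalty factor $\gamma=2/(2+\epsilon)$. It consists of two one-round inequalities, a counting argument and Markov's inequality.

## 1 Introduction

Malicious traffic is concentrated in blocks of the IP address space, and these blocks move over time. Venkataraman et al. [13] cast the task of following them as online learning against a changing decision tree with $k$ leaves. Their main theorem says that the algorithm TrackIPTree predicts almost as well as any such tree while storing only $O(k\log k)$ leaves, for a fixed learning rate. In this paper, we show that the printed algorithm needs a correction, and that the corrected algorithm has an elementary analysis.

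### 1.1 Background

TrackIPTree builds on the work of Helmbold and Schapire [6] on pruning decision trees. It uses sleeping experts [2, 4] to weigh the prefixes of an address, shifting experts [8] to label each prefix, and paging [12] to limit its memory. The theorem in [13] concerns flush-when-full paging, which discards the whole tree when it becomes too large.

The main difficulty is that everything must be relearned after a flush, so flushes have to be rare. The pseudocode in [13] splits a leaf when the *leaf* has erred often, even if the algorithm's output was right. One label change in the target can make all the leaves below it err. A few label changes can therefore fill the memory and erase what was learned elsewhere.

The proof of the theorem is deferred in [13] to a technical report [14]. We have not been able to consult that report, and we know of no other proof. Our comparisons, and our counterexample, refer to the published description.

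### 1.2 Contributions

We amend the step that counts mistakes, in two ways. Only wrong *outputs* are counted, and each wrong output also adds one unit of weight to the prefixes that were consulted. For this algorithm we prove exactly the bound of [13, Theorem 3.1], against the same class of adaptive trees (Theorem 3.1). The original statement gives no range for $\epsilon$ and no value for $\gamma$. We take $\epsilon\le1/4$ and $\gamma=2/(2+\epsilon)$, and make no claim for larger $\epsilon$.

Two observations keep the proof short. First, the algorithm now makes many mistakes between flushes. The cost of all relearning is thus a small fraction of its own mistake count, and can be moved to the left side of the inequality. Second, the weight update directly yields a supermartingale, which gives the regret bound and the probability bound together. We need no theorem on sleeping experts, shifting experts or competitive paging, and no separate concentration argument.

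We also show that the theorem cannot be proved for the printed algorithm. It fails on 32-bit addresses with $\epsilon=1/10$, whichever rule is used to weigh the prefixes (Proposition 4.1).

## 2 Definitions and Preliminaries

An address is a bit string, and its prefixes are nodes of the complete binary tree. An *IPtree* is a finite pruning of this tree with a label, $+$ or $-$, on each leaf. It classifies an address by the label of the leaf that is a prefix of the address. The pseudocode of [13] allows every leaf to be split, so we regard addresses as padded with infinitely many zeros.

The input is a fixed finite sequence $z$ of labeled addresses, one per round. An *adaptive $k$-IPtree* $T$ has at most $k$ leaves at all times. Between rounds it may:

- split leaves, giving the new leaves any labels;
- change the label of a leaf;
- reconfigure itself into an arbitrary IPtree.

We write $M_{T,z}$, $\Delta_{T,z}$ and $R_{T,z}$ for its numbers of mistakes, label changes and reconfigurations. Splits are free.

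Throughout, $0<\epsilon\le1/4$ and $k\ge2$. (For $k=1$ the probability guarantee below is vacuous.) We set

$$\Lambda=\log\frac k\epsilon,\qquad m=\frac{10k\Lambda}{\epsilon^2},\qquad A=\frac{k\Lambda}{\epsilon^3}.$$

The logarithm may be natural or binary. In both cases $\Lambda>2$ and $k/\epsilon\le e^{\Lambda}$. The splitting threshold $\tau$ is any integer with $1/\epsilon\le\tau\le1/\epsilon+1$, which covers both the text and the pseudocode of [13].

## 3 Algorithms and Analysis

We first describe TrackIPTree and the amendment, and then prove the mistake bound.

### 3.1 The Steps of *TrackIPTree*

The algorithm keeps a tree $U$, which starts as a single root. Each node $n$ is created with a weight $x_n=1$, a bias $y_n=1/2$ and a counter $c_n=0$. In a given round, let $P$ be the set of nodes of $U$ that are prefixes of the address, and let $\ell$ be the leaf in $P$. We say that the round *visits* the nodes of $P$.

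1. **Predicting.** Each $n\in P$ votes $+$ with probability $y_n$, and $-$ otherwise. Output the vote of a node drawn from $P$ with probability proportional to its weight.
2. **Updating biases.** For each $n\in P$, raise $y_n$ by $\epsilon$ if the true label is $+$, and lower it by $\epsilon$ otherwise. Clip the result to $[0,1]$.
3. **Updating weights.** Multiply the weight of each wrong voter by $\gamma$. Rescale the weights in $P$ to restore their previous sum.
4. **Counting.** Add 1 to $c_n$ for each wrong voter $n$.
5. **Growing.** If $c_\ell$ has reached $\tau$, split $\ell$. If the split would produce more than $m$ leaves, *flush* instead: replace $U$ by a new root.

This is the *printed algorithm* [13, Fig. 3] with flush-when-full paging. The *amended algorithm* replaces Step 4 by the following step.

> **4′. Counting.** If the output was wrong, add 1 to both $c_n$ and $x_n$ for every $n\in P$.

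The new counting rule makes flushes rare. The added weight lets a node recover when it becomes useful after a long period of poor votes. It amounts to waking a fresh copy of the node's sleeping expert. (The analysis in [13] is also said to use a variant of the printed weight update, taken from [2].)

### 3.2 Analysis

**Theorem 3.1** *Let $0<\epsilon\le1/4$ and $k\ge 2$. Run the amended algorithm with $m=\frac{10k}{\epsilon^2}\log\frac k\epsilon$ and $\gamma=\frac2{2+\epsilon}$. For every sequence $z$, with probability at least $1-(1/k)^{k/(2\epsilon^2)}$, its number of mistakes $L$ satisfies*

$$L\le(1+3\epsilon)M_{T,z}+\Big(\frac1\epsilon+3\Big)\Delta_{T,z}+\frac{10k}{\epsilon^3}\log\frac k\epsilon\,(R_{T,z}+1)\tag{1}$$

*for every adaptive $k$-IPtree $T$.*

We use three lemmas. The first compares the output with one node, the second compares a node with a changing label, and the third bounds the flushes and the weights.

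**Lemma 3.2** *Condition on the past, and let $v$ be a node visited in the current round. Let $q$ be the probability that $v$ votes wrongly, and let $x$ and $x'$ be its weights before and after Step 3. Let $a$ be the indicator of a wrong output, and let $\lambda=2-\gamma$. Then*

$$\mathbb E\big[\lambda^{a}\,x/x'\big]\le e^{\epsilon q/2}.$$

*Proof.* Fix the votes. Let $b$ indicate that $v$ is wrong, and let $p$ be the fraction of the weight of $P$ held by wrong voters. Then $x/x'=\gamma^{-b}(1-(1-\gamma)p)$, while $\lambda^a$ has mean $1+(1-\gamma)p$. The product of these is at most $\gamma^{-b}$. Averaging over the votes gives $\mathbb E[\gamma^{-b}]=1+\epsilon q/2\le e^{\epsilon q/2}$. ∎

**Lemma 3.3** *Consider consecutive visits to a node, and let $q_t$ be its probability of voting wrongly at visit $t$, given the past. Suppose that a reference label is wrong at $M$ of these visits and changes $\Delta$ times. Then, with $B=1+\frac1{2\epsilon}$,*

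$$\sum_t q_t\le(1+\epsilon)M+B(\Delta+1).$$

*Proof.* Let $u$ be the probability that the node votes against the reference label. We use the potential

$$\Phi(u)=\sum_{j\ge0}\max(u-j\epsilon,0).$$

It is nondecreasing, vanishes for $u\le0$, and satisfies $\Phi(u)-\Phi(u-\epsilon)=u$ for $u\ge0$. Also $\Phi(1)\le1+\int_0^{1/\epsilon}(1-\epsilon s)\,ds=B$.

If the reference label is right, then $q_t=u$ and $\Phi$ falls by $u$. If it is wrong, then $q_t=1-u$ and $\Phi$ rises by at most $u+\epsilon$. So $q_t$ plus the change in $\Phi$ is $0$ in the first case and at most $1+\epsilon$ in the second. Sum over the visits. The initial potential and each label change contribute at most $B$. ∎

**Lemma 3.4** *The number $F$ of flushes is at most $L/(9A)$, and no weight ever exceeds $e^{8\Lambda}$.*

*Proof.* Charge each mistake to the leaf $\ell$ of its round. By Steps 4′ and 5, a node receives at most $\tau$ charges in its lifetime, and it triggers Step 5 when it receives the $\tau$-th. A flush requires $\lfloor m\rfloor$ such nodes, and hence at least $\lfloor m\rfloor\tau\ge9A$ mistakes since the last restart.

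Between flushes, fewer than $2m$ nodes are created, so at most $2m\tau$ mistakes are made. Step 3 preserves the total weight, a new node adds 1 to it, and a mistake adds $|P|\le m$. The total weight is therefore at most

$$2m+2m^2\tau\le\frac{3m^2}\epsilon=\frac{300\Lambda^2}{k^3}\Big(\frac k\epsilon\Big)^5\le38\Lambda^2e^{5\Lambda}\le e^{8\Lambda}.\qquad∎$$

**Proof of Theorem 3.1.** For fixed $z$, the right side of (1) is not random. It suffices to treat a tree $T$ that minimizes it, and we drop the subscripts.

**Grouping the rounds.** The *reference node* of a round is the leaf of $T$ that classifies its address. Two rounds belong to the same *block* if they have the same reference node and no flush or reconfiguration occurs between them. Between reconfigurations, $T$ only grows, so it uses fewer than $2k$ nodes. A flush cuts at most $k$ blocks in two, one for each current leaf of $T$. The number of blocks is thus at most

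$$N=2k(R+1)+kF.$$

Call a round with reference node $v$ *settled* if, in an earlier round of its block, the algorithm visited $v$ and made a mistake. Whether a round is settled is determined by the past. The settled rounds of a block are consecutive visits to $v$, since $v$ stays in $U$ and remains a leaf of $T$ until the block ends.

**Unsettled rounds.** Each block has at most one unsettled mistake with $v\in U$. If $v\notin U$, then the mistake is charged to a leaf of $U$ that is an internal node of $T$. Flushes and reconfigurations divide time into at most $R+1+F$ intervals. In each interval, fewer than $k$ nodes are ever internal in $T$, and each receives at most $\tau$ charges. So the number of unsettled mistakes is at most

$$N+k\tau(R+1+F)\le(\tau+1)N.\tag{2}$$

**Settled rounds.** Let $S$ be the set of settled rounds, and let $L_S$ be the number of mistakes in them. Apply Lemma 3.2 to the reference node of each $t\in S$, and index its quantities by $t$. By successive conditioning,

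$$Z=\prod_{t\in S}\lambda^{a_t}\,\frac{x_t}{x'_t}\,e^{-\epsilon q_t/2}$$

has expectation at most 1. By Markov's inequality, with the probability stated in the theorem, $\ln Z\le\frac{k\ln k}{2\epsilon^2}\le\epsilon A/2$. On this event,

$$L_S\ln\lambda\le\frac\epsilon2\sum_{t\in S}q_t+\sum_{t\in S}\ln\frac{x'_t}{x_t}+\frac{\epsilon A}2.\tag{3}$$

We bound both sums block by block. By Lemma 3.3, $\sum_{t\in S}q_t\le(1+\epsilon)M+B(\Delta+N)$. At the first settled round of a block, the reference node has weight at least 1, because Step 4′ was applied at its previous visit. Step 4′ never lowers a weight, so the block's terms $\ln(x'_t/x_t)$ telescope to at most $8\Lambda$, by Lemma 3.4.

**Adding up.** Since $\lambda\ge1$, we have $\ln\lambda\ge\frac{2(\lambda-1)}{\lambda+1}=\frac{2\epsilon}{4+3\epsilon}$. Multiply (3) by $2/\epsilon$ and add the unsettled mistakes from (2):

$$\frac{4L}{4+3\epsilon}\le(1+\epsilon)M+B\Delta+\Big(B+\tau+1+\frac{16\Lambda}\epsilon\Big)N+A.$$

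Here $B+\tau+1\le3+\frac3{2\epsilon}\le\frac{2\Lambda}\epsilon$. Using $F\le L/(9A)$ and $\epsilon\le1/4$, the term containing $N$ is at most

$$\frac{18\Lambda}{\epsilon}N=18\epsilon^2A\,\big(2(R+1)+F\big)\le3A(R+1)+\frac\epsilon2L.$$

We move $\epsilon L/2$ to the left side. For $\epsilon\le1/4$,

$$\frac4{4+3\epsilon}-\frac{1+\epsilon}{1+3\epsilon}=\frac{\epsilon(5-3\epsilon)}{(4+3\epsilon)(1+3\epsilon)}\ge\frac{68}{133}\,\epsilon>\frac\epsilon2,$$

and so

$$\frac{1+\epsilon}{1+3\epsilon}\,L\le(1+\epsilon)M+B\Delta+4A(R+1).$$

Since $\frac{1+3\epsilon}{1+\epsilon}\le2$, this gives $L\le(1+3\epsilon)M+(\frac1\epsilon+2)\Delta+8A(R+1)$, which implies (1). ∎

The weight added in Step 4′ served only to start each telescoping sum at a weight of at least 1. It can be omitted if we compete only with trees that never split or reconfigure. In that case we call a round settled whenever it visits its reference node. Each sum then starts at a new node of weight 1, and the rest of the proof is unchanged.

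## 4 A Counterexample for the Printed Algorithm

We now show that some amendment is necessary. The idea is to force flushes by changing a single label in one half of the address space, and to test the algorithm repeatedly on the other half.

**Proposition 4.1** *Let $\epsilon=1/10$, $k=2^{15}+1$ and $m=\frac{10k}{\epsilon^2}\log\frac k\epsilon$, and fix any $\gamma\in(0,1]$. There are a sequence $z$ of labeled 32-bit addresses and an adaptive $k$-IPtree $T$ for which the printed algorithm violates (1) with probability greater than $1/2$.*

*Proof.* Let $K=2^{15}$. The leaves of $T$ are the prefix $0$ and the $K$ prefixes of length 16 that begin with $1$. The latter receive labels $\sigma\in\{+,-\}^K$, which we draw once, uniformly at random.

A *sweep* presents each of the $2^{31}$ addresses beginning with $0$ ten times. The label of the leaf $0$ is flipped after every sweep. A *test* presents one fixed address from each of the other $K$ leaves, in a fixed order. A *cycle* consists of 384 sweeps followed by a test. The sequence $z$ has $10^7$ cycles and is labeled by $T$, so it has fewer than $10^{20}$ rounds.

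We have $M=R=0$, $\Delta\le384\cdot10^7$ and $m<6.1\cdot10^8$. The right side of (1) is therefore

$$13\Delta+10m<5602\cdot10^7.$$

**The sweeps of every cycle force a flush.** Suppose that they do not. Consider a node that is present at the start of a sweep and is visited by it. It sees the same label at least ten times, and afterwards votes for that label with certainty. It then votes wrongly at its first visit in each later sweep of the cycle. Within 12 sweeps its counter reaches $11\ge\tau$, so by then it has been split. By induction, after $12j$ sweeps $U$ contains all length-$j$ prefixes of the swept addresses. Taking $j=32$ gives at least $2^{31}>m$ leaves, a contradiction.

**Every test is likely to cost more than $K/4$ mistakes.** Give each round its own random bits. For each round $s$ that immediately follows a round of a sweep, start a fresh copy of the algorithm at $s$, using those same bits. Let $X_s$ be the number of mistakes this copy makes in its first test. Each label of that test is independent of everything the copy has seen before, so $X_s$ is binomial with parameters $K$ and $1/2$. Hoeffding's inequality [9] for such a variable states that $\Pr[X_s\le K/4]\le e^{-K/8}$. With probability at least $1-10^{20}e^{-4096}>1/2$, all the $X_s$ therefore exceed $K/4=8192$.

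After its last flush before a test, the real run coincides with one of these copies. It thus makes more than $8192\cdot10^7$ mistakes with probability greater than $1/2$. By averaging, the same holds for some fixed $\sigma$. ∎

This argument never uses the weights. Changing the sleeping-experts rule alone therefore cannot restore the theorem.

## 5 Other Related Work

The problem, the algorithm apart from Step 4′, and the form of (1) are due to [13]. Treating the nodes of a tree as sleeping experts, with an update that preserves the awake weight, is due to Freund et al. [4]. Lemma 3.2 is an exponential-moment form of the randomized weighted majority argument of Littlestone and Warmuth [10]. Chernov et al. [3] develop a general connection between supermartingales and expert advice. The potential in Lemma 3.3 is a piecewise-linear version of the squared distance used to analyze online gradient descent [15].

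Replenishing weights to follow a moving target is the idea behind the share updates of Herbster and Warmuth [8]. Hazan and Seshadhri [5] start fresh copies of experts for the same purpose, and Adamskiy et al. [1] relate the two methods. Mourtada and Maillard [11] bound regret by the logarithm of the total weight introduced, as we do. Closest to the weight increment in Step 4′ is the algorithm of Herbster and Robinson [7], which applies a share update to a fixed pool of tree-structured specialists only after mistakes.

## 6 Conclusion

The printed version of TrackIPTree with flush-when-full paging does not satisfy its stated bound, because a few label changes can force a flush. With Step 4′ in place of Step 4, the same bound holds for $\epsilon\le1/4$ and $\gamma=2/(2+\epsilon)$, and the cost of flushing is absorbed into the algorithm's own mistake count. The experiments in [13] use least-recently-used paging, which neither of our results addresses.
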